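# A Direct Proof of the Error Bound for Microbial Community Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Microbial Community Reconstruction (**MCR**) problem, the species frequencies in a mixture are estimated from $R$ short sequence reads. Zuk, Amir, Zeisel, Shamir and Shental showed that, with probability at least $1-\delta$, the least-squares estimator has Mahalanobis error at most $(2+\sqrt{\log(1/\delta)})/\sqrt R$, whatever the number of species. Their proof quotes a concentration inequality for random vectors, which is usually derived from McDiarmid's inequality and a separate estimate of the mean error. This paper gives a short, complete proof that needs neither. It adds the reads one at a time and expands a square. Treating the square exactly also improves on the bound given by the usual argument.

## 1 Introduction

Sequencing the 16S rRNA gene is a common way to learn which microbes live in a sample, and in what proportions. Related species have very similar copies of this gene, so a short read seldom identifies its source. The proportions must therefore be inferred from all the reads together. Amir and Zuk [1] treated Sanger sequencing of a mixture as a linear inverse problem. Zuk et al. [15] did the same for massively parallel sequencing. They characterized when the proportions are identifiable, and their main quantitative theorem [15, Proposition 4] bounds the error of least squares for a finite number of reads.

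The proof in [15] reduces that theorem to a tail bound for the $l_2$ distance between the observed and expected read frequencies, for which it refers to [14]. The simplest earlier proof of this tail bound known to me estimates the mean distance through the variance and then applies McDiarmid's inequality [11]. That argument is still in use; see [6, Appendix B]. Other dimension-free bounds come from Gaussian smoothing and a change of measure [4], or from vector martingale inequalities [12, 9]. The latter are stated in terms of the norms of the increments, and applied directly they lose a constant factor in the exponent.

This paper proves the theorem from first principles. If $\boldsymbol\xi$ is the centered indicator vector of one read, then for any fixed vector $\mathbf s$ and any $c>1$,

$$
\mathbb E\, e^{\|\mathbf s+\boldsymbol\xi\|^2/c}\;\le\; e^{2/c}\,e^{\|\mathbf s\|^2/(c-1)}. \tag{1}
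$$

Thus a read can be removed at the price of lowering the denominator by one. After $R$ removals nothing random is left, and Markov's inequality gives the bound. The whole proof is in Appendix A.2 and uses no other proposition of this paper or of [15].

The device of letting the weight in an exponential moment change with time is not new. It appears in Chung and Lu [5] and Harvey et al. [7]. The closest argument is that of Liu et al. [10, Theorem 3.3 and Corollary 3.4] for stochastic mirror descent, where a squared distance is absorbed in the same way, with larger constants. Exponentials of the form in (1) also occur in Robbins' normal mixtures [13]. The observation made here is that, for sequence reads, the weights $1/(m+k)$ reduce this device to one line and give the theorem with its stated constants.

## 2 The MCR Problem

### 2.1 Probabilistic Model

There are $N$ species and $4^L$ possible reads of length $L$. Write $\Delta_N$ for the set of probability vectors in $\mathbb R^N$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

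The entry $A_{ij}$ of the $4^L\times N$ *read-sampling matrix* is the probability that species $j$ produces read $i$. The only assumption on $A$ is that its columns are probability vectors. The unknown mixture $\mathbf x^*\in\Delta_N$ has read distribution $\mathbf p=A\mathbf x^*$. As in [15], the weighting by sequence length is absorbed into $\mathbf x^*$.

The reads are independent random vectors $\mathbf y^{(1)},\dots,\mathbf y^{(R)}$, each equal to the basis vector $\mathbf e^{(i)}$ with probability $p_i$. The observed frequencies and the least-squares estimator are

$$
\mathbf y=\frac1R\sum_{k=1}^R\mathbf y^{(k)},\qquad
\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf x\in\Delta_N}\|A\mathbf x-\mathbf y\|. \tag{2}
$$

### 2.2 Error Metrics

Two metrics are used in [15]:

$$
\mathcal D_{l_2}(\hat{\mathbf x},\mathbf x^*)=\|\hat{\mathbf x}-\mathbf x^*\|,\qquad
\mathcal D_{MA}(\hat{\mathbf x},\mathbf x^*;A^\top A)=\|A(\hat{\mathbf x}-\mathbf x^*)\|.
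$$

The first treats all species alike. The second is the Mahalanobis distance with weight matrix $A^\top A$, which charges little for confusing species that produce similar reads.

## 3 Species Identifiability

This section treats the qualitative results of [15] for completeness. The error bound does not depend on it.

**Definition 1.** The problem is *partially identifiable for species $j$* if any two mixtures with the same read distribution have the same $j$-th entry. It is *identifiable* if this holds for every $j$.

Let $A_{(1)}$ be $A$ with a row of ones appended.

**Proposition 1** ([15, Propositions 1 and 3]). *The problem is partially identifiable for species $j$ if and only if $v_j=0$ for every $\mathbf v\in\ker A_{(1)}$. It is identifiable if and only if $\operatorname{rank}A_{(1)}=N$.*

*Remark 1.* Proposition 2 of [15] concerns error-free reads with uniformly chosen starting positions, drawn from $N>4$ sequences none of which contains another. It asserts that the problem is identifiable exactly when $L$ is at least some critical length. This is false as stated. Consider the database

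$$
\texttt{ACAC},\quad \texttt{CACA},\quad \texttt{AAAA},\quad \texttt{CCCC},\quad \texttt{GGGG}.
$$

For $L=2$, the first two species produce $(\texttt{AC},\texttt{CA})$ with probabilities $(\frac23,\frac13)$ and $(\frac13,\frac23)$, and each remaining species has a read of its own. The rank is 5, so the problem is identifiable. For $L=3$, the first two species both produce $(\texttt{ACA},\texttt{CAC})$ with probabilities $(\frac12,\frac12)$, so it is not. The argument in [15] treats a prefix of a uniformly placed read as a uniformly placed shorter read, which fails near the end of a sequence.

## 4 Reconstruction Error

With finitely many reads, $\mathbf y$ differs from $\mathbf p$ by sampling noise. The main theorem bounds the effect of this noise on the estimator. All proofs are in the Appendix.

**Proposition 2** (Main theorem; [15, Proposition 4]). *Let $R\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\hat{\mathbf x}$ in (2) satisfies both of the following bounds.*

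1. *In the Euclidean metric,*
$$
\mathcal D_{l_2}(\hat{\mathbf x},\mathbf x^*)\le\frac{2+\sqrt{\log(1/\delta)}}{\sqrt{R\,\lambda_{\min}(A^\top A)}},
$$
*where the right side is read as $+\infty$ if the smallest eigenvalue $\lambda_{\min}(A^\top A)$ is zero.*

2. *In the Mahalanobis metric,*
$$
\mathcal D_{MA}(\hat{\mathbf x},\mathbf x^*;A^\top A)\le\frac{2+\sqrt{\log(1/\delta)}}{\sqrt R}.
$$

The proof uses the crude estimate $\|\boldsymbol\xi\|^2\le2$. Replacing it by an identity gives a sharper result.

**Proposition 3.** *For every $w>1$,*

$$
\Pr\Big(R\,\mathcal D_{MA}(\hat{\mathbf x},\mathbf x^*;A^\top A)^2\ge w\Big)\le w\,e^{1-w}.
$$

*In particular, the constant $2$ in both parts of Proposition 2 can be replaced by $1$.*

At $w=(1+t)^2$ with $t>0$, the usual argument through McDiarmid's inequality bounds this probability by $e^{-t^2}$. The bound in Proposition 3 is that quantity multiplied by $(1+t)^2e^{-2t}<1$.

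## 5 Discussion

The usual proof is brief only while McDiarmid's inequality is quoted. Written out in full, it shares four things with the present proof: Hoeffding's lemma, an induction over the reads, Markov's inequality and the least-squares step. It also has to:

1. compute $\mathbb E\|\mathbf y-\mathbf p\|^2$ and pass to $\mathbb E\|\mathbf y-\mathbf p\|$ by Jensen's inequality;
2. show that changing one read changes $\|\mathbf y-\mathbf p\|$ by at most $\sqrt2/R$;
3. construct the Doob martingale of $\|\mathbf y-\mathbf p\|$ by averaging over future reads;
4. use independence to turn item 2 into a bound on the conditional range of each martingale increment.

Here all four are replaced by the expansion of $\|\mathbf s+\boldsymbol\xi\|^2$. The mean and the fluctuations of the error are handled in a single estimate, so the vector bound takes essentially the same work as Hoeffding's inequality for a scalar sum.

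The one remaining analytic ingredient is Hoeffding's lemma for a single read, which is proved in Appendix A.2. It cannot be weakened, since it is itself a consequence of the theorem (Appendix A.4).

## Appendix

### A.1 Proof of Proposition 1

If two mixtures have the same read distribution, their difference lies in $\ker A_{(1)}$. Conversely, let $\mathbf v\in\ker A_{(1)}$ and let $\mathbf u$ be the uniform mixture. The entries of $\mathbf v$ sum to zero, so for small $\epsilon>0$ the vector $\mathbf u+\epsilon\mathbf v$ is a mixture with the same read distribution as $\mathbf u$. Thus $\ker A_{(1)}$ consists exactly of the multiples of such differences, and both claims follow. ∎

### A.2 Proof of Proposition 2

Let $\boldsymbol\xi=\mathbf y^{(1)}-\mathbf p$ and $\mathbf s_k=\sum_{j=1}^k(\mathbf y^{(j)}-\mathbf p)$, so that $\mathbf s_0=\mathbf 0$ and $\mathbf s_R=R(\mathbf y-\mathbf p)$.

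**One read.** For every vector $\mathbf v$,

$$
\mathbb E\,e^{\langle\mathbf v,\boldsymbol\xi\rangle}\le e^{\|\mathbf v\|^2/4}. \tag{3}
$$

To see this, put $f(\theta)=\log\sum_ip_ie^{\theta v_i}$. Then $f(0)=0$ and $f'(0)=\langle\mathbf v,\mathbf p\rangle$. The second derivative is the variance of $v_i$ under the probabilities $q_i=p_ie^{\theta v_i-f(\theta)}$. Since $(v_i-v_j)^2\le2v_i^2+2v_j^2$,

$$
f''(\theta)=\sum_{i<j}q_iq_j(v_i-v_j)^2\le2\sum_iq_i(1-q_i)v_i^2\le\tfrac12\|\mathbf v\|^2 .
$$

Taylor's formula gives $f(1)-\langle\mathbf v,\mathbf p\rangle\le\|\mathbf v\|^2/4$, which is (3).

**All reads.** We have $\|\boldsymbol\xi\|^2\le2$, because $\|\mathbf e^{(i)}-\mathbf p\|^2=1-2p_i+\|\mathbf p\|^2$. Fix a vector $\mathbf s$ and a number $c>1$. Expanding the square and using (3) proves (1):

$$
\mathbb E\,e^{\|\mathbf s+\boldsymbol\xi\|^2/c}
\le e^{(2+\|\mathbf s\|^2)/c}\;\mathbb E\,e^{\langle2\mathbf s/c,\,\boldsymbol\xi\rangle}
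\le e^{2/c}\,e^{(1/c+1/c^2)\|\mathbf s\|^2}
\le e^{2/c}\,e^{\|\mathbf s\|^2/(c-1)} .
$$

Let $m>0$. The $k$-th read is independent of $\mathbf s_{k-1}$, so (1) applies with $\mathbf s=\mathbf s_{k-1}$ and $c=m+k$. Taking $k=R,\dots,1$ in turn, and using $2/c\le 2/m$,

$$
\mathbb E\,e^{\|\mathbf s_R\|^2/(m+R)}\le e^{2/m}\,\mathbb E\,e^{\|\mathbf s_{R-1}\|^2/(m+R-1)}\le\dots\le e^{2R/m}.
$$

Put $t=\sqrt{\log(1/\delta)}$ and $m=R/t$, so that the right side is $e^{2t}$. By Markov's inequality, with probability at least $1-e^{-t^2}=1-\delta$,

$$
\|\mathbf s_R\|^2\le(m+R)(2t+t^2)=R(1+t)(2+t).
$$

On this event,

$$
\|\mathbf y-\mathbf p\|\le(2+t)/\sqrt R. \tag{4}
$$

**Least squares.** Let $\mathbf z=A\hat{\mathbf x}$. The segment from $\mathbf z$ to $\mathbf p$ lies in $A(\Delta_N)$, so $\|\mathbf z+\epsilon(\mathbf p-\mathbf z)-\mathbf y\|^2$ is minimized over $\epsilon\in[0,1]$ at $\epsilon=0$. Its derivative there, $2\langle\mathbf p-\mathbf z,\mathbf z-\mathbf y\rangle$, is therefore non-negative. Expanding $\|(\mathbf p-\mathbf z)+(\mathbf z-\mathbf y)\|^2$ now gives

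$$
\|\mathbf p-\mathbf y\|^2\ge\|\mathbf p-\mathbf z\|^2=\|A(\hat{\mathbf x}-\mathbf x^*)\|^2\ge\lambda_{\min}(A^\top A)\,\|\hat{\mathbf x}-\mathbf x^*\|^2. \tag{5}
$$

Together, (4) and (5) prove both parts. ∎

*Remark 2.* Inequality (3) is a case of Hoeffding's lemma [8], proved here in the familiar way [3, Lemma 2.2]. The bound on $f''$ is also known from logistic regression [2]. The reduction (5) is the one used in [15], with the projection property proved instead of quoted.

### A.3 Proof of Proposition 3

Fix $\mathbf s$ and $c>1$, and put $\mathbf u=\mathbf s-\mathbf p$. Since $\|\mathbf y^{(1)}\|=1$,

$$
\|\mathbf s+\boldsymbol\xi\|^2=\|\mathbf u+\mathbf y^{(1)}\|^2=1+\|\mathbf u\|^2+2\langle\mathbf u,\mathbf p\rangle+2\langle\mathbf u,\boldsymbol\xi\rangle .
$$

By (3),

$$
\log\mathbb E\,e^{\|\mathbf s+\boldsymbol\xi\|^2/c}
\le\frac{1+\|\mathbf u\|^2+2\langle\mathbf u,\mathbf p\rangle}{c}+\frac{\|\mathbf u\|^2}{c^2}
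=\frac1c+\frac{\|\mathbf p+\mathbf u\|^2-\|\mathbf p+\mathbf u/c\|^2}{c-1}
\le\frac1c+\frac{\|\mathbf s\|^2}{c-1}.
$$

So (1) holds with $e^{1/c}$ in place of $e^{2/c}$. The same iteration gives, for every $m>0$,

$$
\mathbb E\,e^{\|\mathbf s_R\|^2/(m+R)}\le\exp\Big(\sum_{k=1}^R\frac1{m+k}\Big)\le\exp\Big(\int_m^{m+R}\frac{dx}{x}\Big)=\frac{m+R}{m}.
$$

Take $m=R/(w-1)$, so that $(m+R)/m=w$ and $Rw/(m+R)=w-1$. Markov's inequality gives $\Pr(\|\mathbf s_R\|^2\ge Rw)\le we^{1-w}$, and (5) yields the first claim.

For the second claim, take $w=(1+t)^2$ with $t=\sqrt{\log(1/\delta)}$. Then $we^{1-w}=(1+t)^2e^{-2t}\delta\le\delta$, and (5) gives both bounds. ∎

### A.4 The Theorem Implies the One-Read Inequality

Apply Proposition 2 with $A$ the identity matrix, so that $\hat{\mathbf x}=\mathbf y$. It says that $T=\|\mathbf s_R\|/\sqrt R-2$ satisfies $\Pr(T>t)\le e^{-t^2}$ for all $t>0$. For any $\mathbf v$, put $a=\sqrt R\,\|\mathbf v\|$. By independence and the Cauchy–Schwarz inequality,

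$$
\big(\mathbb E\,e^{\langle\mathbf v,\boldsymbol\xi\rangle}\big)^R
=\mathbb E\,e^{\langle\mathbf v,\mathbf s_R\rangle}
\le e^{2a}\,\mathbb E\,e^{aT}
\le e^{2a}\Big(1+\int_0^\infty ae^{at-t^2}dt\Big)
\le(1+\sqrt\pi\,a)\,e^{2a+a^2/4}.
$$

Taking $R$-th roots and letting $R\to\infty$ recovers (3), with the same constant $1/4$. ∎
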